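# How Many Flights Must a Slot Exchange Move? Logarithmic Bounds for Ground Delay Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vossen and Ball observed that Compression, like their optimization model for it, fills an open slot by moving many flights a short distance. They asked whether this could be improved. We study the question for a mediator that must restore full slot utilization after every cancellation, added flight, or revised earliest arrival time. In a continuously congested program with $n$ slots, the best possible long-run number of moves per update is $\frac12\log_2 n+O(1)$ in the worst case. The lower bound uses revisions in both directions and holds even if the mediator knows the future. The upper bound is attained in expectation, on any update sequence fixed in advance, by a randomized online procedure that never delays a flight able to keep its slot. By contrast, Compression and the lexicographic minimax model can make $\Omega(n)$ moves per update. We also show that a simple variant of Compression, which keeps the priority of the releasing airline, makes $O(\log^2 n)$ moves per update in the long run.

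**Keywords:** air traffic flow management; ground delay programs; slot exchange; rescheduling; lower bounds

## 1. INTRODUCTION

When arrival capacity at an airport falls short of demand, the Federal Aviation Administration (FAA) may issue a Ground Delay Program (GDP), in which each affected flight receives an arrival slot. This allocation soon becomes outdated. Flights are canceled, unscheduled flights appear, and airlines revise the earliest times at which their flights can arrive. The Compression algorithm repairs the schedule by moving flights up into open slots. It was designed to run periodically, but exchanges now also take place through slot credit substitution [3] and Adaptive Compression [12]. Each flight that is moved receives a new controlled departure time, which its operator has to accommodate.

Vossen and Ball [13] related Compression to an assignment problem with a lexicographic minimax objective, and interpreted the FAA as the mediator of a bartering process. Their Section 4.2 proposes several extensions. One is to trade continuously instead of in batches. Another starts from the remark that both Compression and their model give small delay reductions to many flights, and asks whether a different objective should concentrate the savings on fewer flights.

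Our objective is to determine how far the second proposal can be taken under the first. We count the flights, other than the updated one, whose slots change when utilization is restored after each update. Suppose that the program has $n$ slots and stays congested, so that no slot before the last flight has to be idle. Our main result is that the best worst-case number of moves per update, in the long run, lies between

$$\tfrac12\lfloor\log_2 n\rfloor-1\qquad\text{and}\qquad\tfrac12\lceil\log_2 n\rceil+2 .$$

The lower bound applies to every mediator, whatever its objective, and uses earliest times that are revised in both directions. The upper bound is an expected value for a randomized online mediator, on an update sequence fixed in advance. We also give deterministic rules, obtained essentially by replacing "first flight" with "last flight" in Compression. Finally, we show that these gains are incompatible with staying close to the lexicographic minimax allocation.

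The closest earlier work is that of Bender et al. [4] on rescheduling unit jobs that have both release times and deadlines (see also [1]). They show that a linear number of moves per request can be necessary, and that $O(\log^* n)$ moves suffice when capacity exceeds demand by a large constant factor. A GDP has no such spare capacity. In online bipartite matching, $n$ arrivals can force $\Omega(n\log n)$ reassignments [9], and $O(n\log^2 n)$ suffice [5]. That model has no departures, and its lower bound depends on ignorance of the future. These results do not give the bounds proved here.

Several of our tools are borrowed. Bit reversal and the counting of independent rectangles come from lower bounds for search trees [6, 14]. The two permutations in our example are the endpoints of the Bruhat hypercubes of Ellenberg et al. [7], which Klein [10] showed to be largest possible. Lemma 3.1 is essentially contained in [7], and we include a direct proof. Our upper bounds use a randomly shifted subdivision [2], lazy simulation [11], and a sum-of-logarithms potential [8].

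Section 2 defines the model and examines the existing procedures. Section 3 proves the lower bound. Section 4 presents the matching upper bound and the variants of Compression.

## 2. DYNAMIC SLOT EXCHANGE

We consider a single airport during a period in which all flights can still be rescheduled. Logarithms are to base 2. Our notation is:

- $1,\dots,n$, the arrival slots in chronological order, with $n\ge2$;
- $e_f$, the earliest slot that flight $f$ can meet;
- $I$, a *schedule*, which assigns distinct slots to the flights with $I(f)\ge e_f$.

We assume that a schedule exists at all times.

### 2.1. Compressed Schedules

Flight $f$ *can use* an open slot $c$ if $e_f\le c<I(f)$. A schedule is *compressed* if no flight can use an open slot. The following facts are standard (compare [13, Theorem 3.1]).

**LEMMA 2.1:** All compressed schedules occupy the same set $U$ of slots, and every schedule that occupies $U$ is compressed. Adding a flight adds one slot to $U$ and removes none.

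**PROOF:** In a compressed schedule, slot $c$ is occupied exactly when the number of flights with $e_f\le c$ exceeds the number of occupied slots before $c$. This determines $U$ by induction on $c$.

A schedule that minimizes $\sum_f I(f)$ is compressed, so it occupies $U$. Any schedule that occupies $U$ has the same sum and is therefore compressed as well.

Appending slots after $n$ does not change $U$. A new flight may thus be placed in the first open slot at or after $e_f$, appending one if necessary. The resulting schedule is compressed. □

### 2.2. Updates and Moves

An *update* is the cancellation of a flight, the addition of a flight, or a *revision* of one value $e_f$ in either direction. A *mediator* starts from a compressed schedule and publishes a schedule after each update. It makes a *move* for each flight, other than the updated one, whose slot has changed. A mediator is

- *efficient* if every schedule it publishes is compressed;
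- *protective* if a flight never receives a later slot, unless its own revision prevents it from meeting its current slot;
- *online* if it uses no information about future updates.

Protection is the guarantee that Vossen and Ball impose through their constraints (3).

A program is *congested* if $U$ always has the form $\{1,\dots,k\}$, where $k$ is the current number of flights. By Lemma 2.1, a revision replaces at most one slot of $U$. In a congested program it replaces none.

### 2.3. Compression and the Lexicographic Minimax Model

Compression gives an open slot to the first flight of the releasing airline that can use it, or else to the first flight of any airline that can. It then repeats this step with the vacated slot. The model of [13] gives each flight a goal slot owned by its airline, and lexicographically minimizes the largest deviations from these goals.

Consider $n$ flights of different airlines, with $n$ even and every $e_f=1$. Flight $j$ starts in slot $j$, which is its goal. Flights $1,\dots,n/2$ are canceled in this order. After $t$ cancellations, both procedures place flight $j$ in slot $j-t$. Each cancellation therefore causes at least $n/2$ moves, although one would suffice. Allowing small departures from this allocation does not remove the difficulty.

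**THEOREM 2.2:** Let $\Delta\ge0$ be an integer with $2\Delta+1\le n/8$. In this example, a mediator that keeps every flight at most $\Delta$ slots later than in the lexicographic minimax allocation makes at least $n^2/(32(2\Delta+1))$ moves.

**PROOF:** After $t$ cancellations, let $z_j=j-t+\Delta-I(j)\ge0$ for each remaining flight $j$. The slots are distinct, so the average of the $z_j$ is at most $\Delta$. Hence at least half of the remaining flights, and thus at least $n/4$ flights, have $z_j\le2\Delta$.

While a flight stays in place, $z_j$ falls by one with each cancellation. Each of these flights must therefore be moved or canceled within the next $2\Delta+1$ updates. This gives at least $n/4-(2\Delta+1)\ge n/8$ moves. The sequence contains at least $n/(4(2\Delta+1))$ disjoint periods of this length. □

## 3. A LOWER BOUND FOR ALL MEDIATORS

We now drop all fairness and protection requirements. We also allow the mediator to process revisions in batches of size $K$, and to use $w$ additional slots at the end of the program. The model of Section 2 is the case $K=1$, $w=0$. In this section only, slots are numbered from $0$.

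### 3.1. The Bit-Reversal Program

Let $1\le K\le n/2$, $h=\lfloor\log(n/K)\rfloor$, and $N=2^h$. For each $y=0,\dots,N-1$, *group* $y$ consists of $K$ flights with earliest slot $Ky$. Each of the slots $KN,\dots,n-1$ is the earliest slot of one further flight, which is never revised. There are $n$ flights in all.

Let $\beta(i)$ be the number obtained by reversing the $h$ binary digits of $i$, and let $\bar\beta(i)=N-1-\beta(i)$. For $i=0,\dots,N-1$, batch $i$ revises the earliest slot of every flight in group $\bar\beta(i)$ to $K\beta(i)$. For example, with $n=8$ and $K=1$ the revisions are

$$7\to0,\quad3\to4,\quad5\to2,\quad1\to6,\quad6\to1,\quad2\to5,\quad4\to3,\quad0\to7 .$$

For integers $0\le x,t\le N$, define

$$q(x,t)=|\{i<t:\beta(i)<x\}|-|\{i<t:\bar\beta(i)<x\}| .$$

After $t$ batches, exactly $K(x+q(x,t))$ flights have $e_f<Kx$.

**LEMMA 3.1:** The function $q$ has the following properties.

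(a) $q(x,t)=0$ if $2^j$ divides $t$ and $2^{h-j}$ divides $x$, for some $0\le j\le h$.

(b) $q(x,t)\ge0$ for all $x$ and $t$.

(c) $q(x,t)=1$ if $t$ is an odd multiple of $2^j$ and $x$ is an odd multiple of $2^{h-1-j}$, for some $0\le j<h$.

**PROOF:** Consider a run $J=\{a2^j,\dots,(a+1)2^j-1\}$ of indices, and let $D=2^{h-j}$. The set $\beta(J)$ consists of all numbers in $\{0,\dots,N-1\}$ with a certain residue $\rho$ modulo $D$. Here $\rho$ is the reversal of the $h-j$ digits of $a$. Likewise, $\bar\beta(J)$ consists of those with residue $D-1-\rho$. The contribution of $J$ to $q(x,\cdot)$ is therefore

$$\mathbf 1[\rho<x\bmod D]-\mathbf 1[D-1-\rho<x\bmod D]. \tag{1}$$

This vanishes when $D$ divides $x$. Splitting $\{0,\dots,t-1\}$ into runs of length $2^j$ proves (a).

If $j<h$ and $a$ is even, then $\rho<D/2\le D-1-\rho$. In that case (1) is nonnegative, and it equals $1$ when $x\bmod D=D/2$. For $t<N$, the binary expansion of $t$ splits $\{0,\dots,t-1\}$ into runs of this kind. The case $t=N$ is covered by (a). This proves (b).

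In (c), the first $t-2^j$ indices contribute $0$, by (a) applied with $j+1$. The remaining indices form a run with $a$ even, and $x\bmod D=D/2$. They contribute $1$. □

By (b), at least $Kx$ flights have $e_f\le K(x-1)$ for each $x=1,\dots,N$. Sorting the flights by earliest slot thus always gives a schedule on slots $0,\dots,n-1$. The program is feasible and congested.

### 3.2. Counting the Moves

For a batch, we count one move for each flight that changes slots and is not revised in that batch.

**THEOREM 3.2:** Consider any sequence of schedules $I_0,\dots,I_N$ for the bit-reversal program, where $I_t$ is valid after $t$ batches and uses only the first $n+w$ slots. The number of moves is at least

$$(K-4w)\,\frac{hN}{2}-KN .$$

In particular, for $K=1$ and $w=0$, there are at least $\frac12\lfloor\log n\rfloor-1$ moves per revision.

**PROOF:** Say that flight $f$ *covers* the point $(x,t)$ if $e_f<Kx\le I_t(f)$ after $t$ batches. Of the $K(x+q(x,t))$ flights with $e_f<Kx$, those that do not cover $(x,t)$ are the occupants of the first $Kx$ slots. At most $w$ slots are open, so

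$$Kq(x,t)\le|\{f:f\text{ covers }(x,t)\}|\le Kq(x,t)+w. \tag{2}$$

A *spell* is a flight together with a maximal interval of values of $t$ on which its earliest slot and its assigned slot are both constant. The points covered during a spell form a rectangle, possibly empty. Every spell that starts at some $t\ge1$ starts with a move or with one of the $KN$ revisions. It therefore suffices to find $(K-4w)hN/2$ such spells.

Call a point as in Lemma 3.1(c) a *center of level $j$*. There are $2^j\cdot N/2^{j+1}=N/2$ centers of each level, and $hN/2$ in all. The *guards* of a center $(x,t)$ of level $j$ are the four points

$$(x\pm2^{h-1-j},\,t),\qquad(x,\,t\pm2^j).$$

By Lemma 3.1, $q$ equals $1$ at the center and $0$ at each guard. By (2), at least $K-4w$ spells cover the center and none of its guards. The rectangle of such a spell lies in the box

$$\{(x',t'):|x'-x|<2^{h-1-j},\ |t'-t|<2^j\}.$$

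In particular, the spell starts after time $0$.

It remains to check that no spell is counted twice. Let $(x',t')$ be a center of level $j'$ in this box. If $j'\ge j$, then $2^j$ divides $t'$, which forces $t'=t$ and $j'=j$. If $j'\le j$, then $2^{h-1-j}$ divides $x'$, which forces $x'=x$ and $j'=j$. Thus $j'=j$ in either case, both conclusions apply, and $(x',t')=(x,t)$. □

### 3.3. Implications

The proof assumes nothing about how the schedules are chosen, including $I_0$. It therefore covers every objective function, as well as randomized mediators and mediators with full foresight. Moreover, the multiset of earliest slots at the end is the same as at the start. After relabeling the groups, the construction can be repeated indefinitely, so the bound holds in the long run.

Batching and spare slots provide limited relief. Suppose that the mediator publishes a schedule only after every $b$ revisions and has $w$ spare slots. Choose a positive multiple $K$ of $b$ with $8w\le K\le b+8w$. If $K\le n/2$, Theorem 3.2 gives at least $\frac14\lfloor\log(n/K)\rfloor-1$ moves per revision. This is still $\Omega(\log n)$ when $b,w\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

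## 4. MEDIATORS THAT MOVE FEW FLIGHTS

We match the lower bound in two steps. First we maintain an unpublished reference schedule that changes little, but may move flights in either direction. We then show that a protective mediator can follow any reference schedule at almost no additional cost.

### 4.1. A Reference Schedule

From now on let $h=\lceil\log n\rceil$. Choose $r$ uniformly from $\{0,\dots,2^h-1\}$. For $j=0,\dots,h+1$, a *block of level $j$* is a maximal set of slots $x$ with a common value of $\lfloor(x-1+r)/2^j\rfloor$. Blocks of level $0$ are single slots, and there is one block of level $h+1$. A block is the *left half* of its parent if the common value is even, and the *right half* otherwise. The other half may be empty.

We place *items* on the slots. Each flight $f$ is placed at $e_f$, and each slot of $U$ is placed at its own position. Flights are paired with slots from the lowest level upward. The *leftovers* of a block are its items that are not paired at that block or below. The *candidates* of a block are:

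- at level $0$, all of its items;
- at a higher level, the leftover flights of its left half and the leftover slots of its right half.

Each block pairs as many of its candidate flights with its candidate slots as possible, in an arbitrary way. Every flight can meet the slot it is paired with. The numbers of leftover flights and leftover slots of a block do not depend on the arbitrary choices.

**LEMMA 4.1:** Every flight is paired. The pairs therefore form a compressed schedule.

**PROOF:** We show that each block splits into an initial segment $P$ and a final segment $Q$, possibly empty, with three properties. All leftover slots lie in $P$. All leftover flights lie in $Q$. No pair formed within the block has its flight in $P$ and its slot in $Q$.

At level $0$, take $Q=\emptyset$ if a slot is left over, and $P=\emptyset$ otherwise. Now consider a block with halves $L$ and $R$, split as $(P_L,Q_L)$ and $(P_R,Q_R)$. The pairs formed at this block have their flights in $Q_L$ and their slots in $P_R$. If all candidate slots are paired, the split $(P_L,\,Q_L\cup R)$ has the three properties. Otherwise all candidate flights are paired, and $(L\cup P_R,\,Q_R)$ has them.

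In the top block, every slot of $U\cap Q$ is paired with a flight placed in $Q$. A leftover flight would thus imply that more than $|U\cap Q|$ flights have $e_f\in Q$. This is impossible, because some schedule occupies $U$ and $Q$ is a final segment. The last assertion follows from Lemma 2.1. □

The pairing rule makes sense for any set of items, so we can carry out an update through *elementary changes*, each of which inserts or deletes one item. A cancellation or addition takes two, one for the flight and one for the slot. A revision takes two for the flight, and two more if $U$ changes.

After an elementary change at position $x$, we visit the blocks containing $x$ from the lowest level upward. Each block receives from below the gain or loss of a single item $z$. If $z$ is not a candidate for this block, the same gain or loss is passed upward. Otherwise the block is *active* and applies Figure 1. In every case, its leftovers change by exactly one item.

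| Event | Situation | Action | Passed upward |
|---|---|---|---|
| Gain of $z$ | A candidate $y$ of the other kind is unpaired | Pair $z$ with $y$ | Loss of $y$ |
| Gain of $z$ | There is no such $y$ | None | Gain of $z$ |
| Loss of $z$ | $z$ was unpaired | None | Loss of $z$ |
| Loss of $z$ | $z$ had partner $y$, and a candidate $z'$ of the same kind as $z$ is unpaired | Pair $z'$ with $y$ | Loss of $z'$ |
| Loss of $z$ | $z$ had partner $y$, and there is no such $z'$ | Release $y$ | Gain of $y$ |

**Figure 1.** Repair at an active block. The two kinds of items are flights and slots.

**LEMMA 4.2:** For any sequence of $M$ elementary changes fixed in advance, the expected number of new pairs is at most $(h/4+1)M+(h+2)n$. For every value of $r$, the number is at most $(h+2)M$.

**PROOF:** Each change forms at most one pair per level, which gives the second claim.

For the first, let $\Phi$ be half the total number of unpaired candidates, summed over all blocks. There are at most $2n$ items and $h+2$ levels, so initially $\Phi\le(h+2)n$. The two rows of Figure 1 that form a pair lower $\Phi$ by $\frac12$. The other rows raise it by at most $\frac12$. Since $\Phi\ge0$, the number of new pairs is at most $(h+2)n$ plus half the number of visits to active blocks.

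Fix a change at position $x$ and a level $j<h$, and let $B$ be the block of level $j$ that contains $x$. The set $B$ and its subdivision into left and right halves at all lower levels depend only on $r\bmod2^j$. The same is then true of its numbers of leftover flights and slots, both before and after the change. Hence $r\bmod2^j$ determines which kind of item $B$ passes upward.

The parent of $B$ is active exactly when this item is a flight and $B$ is a left half, or it is a slot and $B$ is a right half. Given $r\bmod2^j$, the side of $B$ is decided by the next binary digit of $r$, which is uniform. The parent is therefore active with probability $\frac12$.

Adding levels $0$ and $h+1$, the expected number of active blocks per change is at most $h/2+2$. □

### 4.2. Protecting the Assigned Slots

Let $V_0,V_1,\dots$ be any compressed schedules for the successive states of a program. For each update, count the remaining flights that either were the subject of the update or changed their reference slot. Let $p$ be the total.

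**LEMMA 4.3:** There is an efficient and protective mediator that consults only $V_t$ when choosing its $t$th schedule and makes at most $p+n$ moves.

**PROOF:** After an update, remove the flight if it was canceled. If it is new or can no longer meet its slot, place it in a temporary slot $n+1$.

Let $I$ be the mediator's current schedule and $V$ the current reference schedule. Form a directed graph on the slots $1,\dots,n+1$, with an arc $V(g)\to I(g)$ for each flight $g$. This graph consists of disjoint paths and cycles, where loops count as cycles. Let $\Psi$ be the number of arcs minus the number of cycles, so that $0\le\Psi\le n$. Deleting an arc does not increase $\Psi$, and adding one increases it by at most $1$. The updates and the changes in $V$ thus raise $\Psi$ by at most $p$ in total.

Suppose that some component is a path $x_0\to\dots\to x_k$ with $k\ge1$. Then $x_0$ is open in $I$ and $x_k$ is open in $V$. Let $g_i$ be the flight of the arc $x_{i-1}\to x_i$, so that $e_{g_i}\le\min\{x_{i-1},x_i\}$.

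If $x_i\le x_k$, then $g_i$ can meet slot $x_k$. Since $V$ is compressed, this implies $x_{i-1}<x_k$. Downward induction from $i=k$ gives $x_0<x_k$.

Let $i$ be the least index with $x_i>x_0$. Then $e_{g_i}\le x_{i-1}\le x_0$, so we can move $g_i$ up to slot $x_0$. This closes the cycle $x_0\to\dots\to x_{i-1}\to x_0$ and lowers $\Psi$ by $1$.

We repeat until every arc lies on a cycle. At that point $I$ occupies $U$, so it is compressed and the temporary slot is empty. Every move is to an earlier slot, and there are at most $p+n$ moves in all. □

**THEOREM 4.4:** There is a randomized online mediator, efficient and protective, with the following guarantee. Consider any sequence of $m$ updates fixed in advance, where a revision that changes $U$ is counted twice. The expected number of moves is at most

$$\left(\tfrac12\lceil\log n\rceil+2\right)m+\left(\lceil\log n\rceil+3\right)n .$$

Whatever its random choice, the mediator makes at most $2(\lceil\log n\rceil+2)m+n$ moves.

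**PROOF:** Apply Lemma 4.3 to the schedules of Section 4.1. The set $U$ does not depend on the mediator's choices, so the updates define a fixed sequence of $2m$ elementary changes. Every flight counted in $p$ belongs to a pair formed during that update. Both bounds now follow from Lemma 4.2. □

In a congested program no revision changes $U$. Theorems 3.2 and 4.4 therefore give our main result.

**COROLLARY 4.5:** For congested programs with $n$ slots and update sequences fixed in advance, the best worst-case expected number of moves per update, as the number of updates grows, lies between $\frac12\lfloor\log n\rfloor-1$ and $\frac12\lceil\log n\rceil+2$. This holds for efficient mediators whether or not they are required to be online or protective.

### 4.3. Compression with the Last Flight

Figure 2 gives a simpler mediator that needs neither randomization nor a reference schedule. Rule B is the selection rule of Compression with "first" replaced by "last."

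---

**LAST-FLIGHT ALGORITHM** (after an update of flight $f$ of airline $a$):

**Step 1.** If $f$ was canceled, remove it. Otherwise, find the first open slot at or after $e_f$, allowing a temporary slot $n+1$. Assign $f$ to this slot if $f$ is new, cannot meet its current slot, or would arrive earlier. If $f$ vacated a slot, call that slot $c$. If not, stop.

**Step 2.** If no flight can use $c$, stop. Otherwise, select a flight by the chosen rule.

- *Rule A.* Select the last flight in the schedule that can use $c$.
- *Rule B.* Select the last flight of airline $a$ that can use $c$. If there is none, apply Rule A.

**Step 3.** Move the selected flight to $c$, let $c$ be the slot it vacated, and return to Step 2.

---

**Figure 2.** The last-flight procedure.

**THEOREM 4.6:** Both rules define efficient and protective online mediators. Let $\ell=\log(n+1)$. On any sequence of $m$ updates, Rule A makes at most $(\frac32\ell+1)m+n\ell$ moves, and Rule B makes $O((m+n)\ell^2)$ moves.

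**PROOF:** After Step 1, no flight can use an open slot other than $c$. Step 3 moves a flight to an earlier slot and preserves this property. The final schedule is thus compressed, and by Lemma 2.1 it leaves slot $n+1$ empty. Protection is immediate.

Let $\Lambda=\sum_g\log(I(g)-e_g+1)\ge0$. Initially $\Lambda\le n\ell$, and Step 1 raises $\Lambda$ by at most $\ell$.

Consider one update. Let $x_0<\dots<x_k$ be the successive values of $c$, let $g_i$ be the flight moved from $x_i$ to $x_{i-1}$, and put

$$d_i=x_i-x_{i-1},\qquad u_i=x_{i-1}-e_{g_i}+1 .$$

Move $i$ lowers $\Lambda$ by $\log(1+d_i/u_i)$. Let $\lambda$ be the sum of these decreases. Over all updates, the values of $\lambda$ add up to at most $(m+n)\ell$.

We use one inequality for both rules. If $s\ge1$ and $1\le y_1,\dots,y_s\le n$, then $1+z\ge2\sqrt z$ gives

$$\sum_{i=2}^{s}\log\Big(1+\frac{y_i}{y_{i-1}}\Big)\ge s-1+\frac12\log\frac{y_s}{y_1}\ge s-1-\frac\ell2. \tag{3}$$

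*Rule A.* For $i\ge2$, flight $g_i$ was later than $g_{i-1}$ and was not selected for slot $x_{i-2}$. Hence $e_{g_i}>x_{i-2}$, that is, $u_i\le d_{i-1}$. By (3), $k\le\lambda+1+\ell/2$. Summing over the updates gives the stated bound.

*Rule B.* Call a move *foreign* if its flight does not belong to airline $a$. Divide the $k$ moves into consecutive runs, starting a run at the first move and at every foreign move.

If move $i\ge2$ is not foreign, then again $u_i\le d_{i-1}$. Otherwise the rule would have given $x_{i-2}$ to a flight of airline $a$ at least as late as $g_i$. By (3), a run that lowers $\Lambda$ by $\lambda'$ has at most $\lambda'+1+\ell/2$ moves. If there are $s$ runs, it follows that

$$k\le\lambda+s(1+\ell/2). \tag{4}$$

To bound $s$, let $D_j$ be the sum of the $d_i$ in run $j$, and let $\lambda_j$ be its decrease in $\Lambda$. Take $j\ge3$, and let $v$ be the first move of run $j$. Run $j-1$ began with a foreign move, which selected the last of all flights able to use the slot. Flight $g_v$ was later still, so it could not meet that slot, and $u_v\le D_{j-1}$. Each later move $i$ of run $j$ satisfies

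$$1+\frac{d_i}{u_i}\ge1+\frac{d_i}{d_{i-1}}\ge\frac{d_v+\dots+d_i}{d_v+\dots+d_{i-1}} .$$

Multiplying over the run, we obtain

$$2^{\lambda_j}\ge\Big(1+\frac{d_v}{D_{j-1}}\Big)\frac{D_j}{d_v}\ge1+\frac{D_j}{D_{j-1}} .$$

Applying (3) to $D_2,\dots,D_s$ gives $s\le\lambda+2+\ell/2$, which is also true when $s\le2$. By (4), $k=O(\ell\lambda+\ell^2)$. Summing over the updates completes the proof. □

### 4.4. Implications

These results bear on three aspects of the exchange process.

#### Choice of Objective

Concentrating delay savings on fewer flights, as Vossen and Ball suggested, can lower the worst-case number of moves per update from linear to logarithmic. No objective can lower it further. The reduction costs nothing in total delay or in the protection of assigned slots. It does conflict with their fairness standard, since Theorem 2.2 shows that a logarithmic rate forces some flight to be $\Omega(n/\log n)$ slots later than its lexicographic minimax slot. All of these are worst-case statements, and the start-up terms in our upper bounds matter when a program has few updates.

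#### Cancellations Alone

A lower bound that holds against foresight cannot be built from cancellations alone. A mediator that knows the order of the cancellations can construct reference schedules backward in time, adding one flight at a time as in Lemma 2.1. Then $p=0$, and Lemma 4.3 gives at most $n$ moves in total. For online mediators facing only cancellations, our results give $O(n\log n)$ moves. We do not know whether $O(n)$ is possible.

#### Richer Exchanges

We have not determined whether the priority of the releasing airline is compatible with $O(\log n)$ moves per update, or whether a deterministic online mediator can attain the constant $\frac12$. Our upper bounds also do not cover conditional offers that prescribe a latest acceptable slot for the updated flight. With arbitrary two-sided windows, the linear lower bound of [4] applies.
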